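\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}

\title{Optimal Survey Design for Private Mean Estimation\\ with General Noise Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Pasupathy and Awan proved that the variance of a differentially private stratified survey is strongly convex in the sample sizes, for three Laplace-type mechanisms under pure differential privacy (DP). We extend their theorem to $(\ep,\delta)$-DP and identify the property of the noise on which it rests. Let $\Lambda=\delta/q_0+\delta/(e^\ep-1)$, where $q_0$ is the lowest permitted sampling rate. For symmetric log-concave noise with a mild smoothness condition, the objective is strongly convex in every survey with small enough $\Lambda$ if and only if the noise density has convex tails. For the Gaussian mechanism the exact threshold for $\Lambda$ is $\phi(1)-\Phi(-1)=0.0833\ldots$, and we also determine the exact thresholds of the three original mechanisms. Under pure DP, we prove strong convexity for a class of heavy-tailed distributions and for the optimal Staircase mechanism. The latter gives the best design over all additive mechanisms and all allocations together. In each convex case, a classical selection method finds the integer-optimal design for $k$ groups and $\eta$ respondents with $O(k\log(2\eta/k))$ evaluations of the noise variance.
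\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \citep{dwork2006} limits what a published statistic can reveal about any one person. In a survey, respondents can obtain this protection by adding noise to their own answers. They gain further protection against the public when the identities of the sampled people stay secret \citep{kasi2011}, and the gain is larger when the sampling rate is lower.

This changes the allocation problem of \citet{neyman1934} for stratified sampling. If all groups are promised the same final guarantee, then sampling a group more heavily forces each of its respondents to add more noise. The variance of the estimator need no longer be convex in the sample sizes. \citet{chen2025} formulated this design problem. Their main theorem says that the variance is nevertheless strongly convex for the Laplace, Discrete Laplace (DLap) and Truncated-Uniform-Laplace (TuLap) mechanisms under pure $\ep$-DP. They left other mechanisms, including the Gaussian and the Staircase, as open cases.

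Their proof differentiates a closed formula for the noise variance. For Gaussian noise, and for most other distributions, the calibrated variance is defined only implicitly. We give an argument that needs no such formula and leads to a necessary and sufficient condition on the noise density. Table~\ref{tab:summary} summarizes the outcome.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Mechanism & \citet{chen2025} & Theorem~\ref{thm:main}\\
\midrule
Regular log-concave & not covered & all small $\Lambda>0$, if and only if the tails are convex\\
Gaussian & not covered & $0<\Lambda\le 0.0833\ldots$ (sharp)\\
Laplace & $\Lambda=0$ & $\Lambda\le 0.0554\ldots$ (sharp)\\
TuLap & $\Lambda=0$ & $\Lambda\le 0.0477\ldots$ (sharp)\\
DLap & $\Lambda=0$ & $\Lambda=0$ (sharp)\\
Truncated Laplace & not covered & $0<\Lambda\le 1/2$\\
Staircase, Student's $t$ & not covered & $\Lambda=0$\\
\bottomrule
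\end{tabular}
\caption{Ranges in which the objective is strongly convex for every survey. Here $\Lambda=\delta/q_0+\delta/(e^\ep-1)$ and $q_0$ is the lowest permitted sampling rate, so $\Lambda=0$ means pure DP.}
\label{tab:summary}
\end{table}

\textbf{Contributions:} Our main tool is a curvature inequality for implicitly calibrated noise (Lemma~\ref{lem:curv}). Our results are the following.
\begin{itemize}
\item We characterize the regular log-concave densities for which strong convexity holds under $(\ep,\delta)$-DP with small $\Lambda$.
\item We find the exact threshold for $\Lambda$ under the Gaussian, Laplace, TuLap and DLap mechanisms.
\item Under pure DP, we prove strong convexity for a class of heavy-tailed distributions and for the minimum-variance additive mechanism. We also show that it fails for some additive mechanisms.
\item For the population mean, we prove that the ratios of the optimal sampling rates lie between those of proportional and Neyman allocation. \citet{chen2025} observed an interpolation of this kind numerically for Laplace noise.
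\end{itemize}
We also point out that known selection methods then solve the integer problem in time nearly linear in the number of groups. The search of \citet{chen2025} is exponential in that number.

\textbf{Organization:} Section~\ref{sec:background} collects the privacy facts that we use, and Section~\ref{sec:setup} defines the objective. Section~\ref{sec:theory} states the results with proof sketches. Section~\ref{sec:numerical} evaluates them in examples, and Section~\ref{sec:discussion} describes their limits. Complete proofs are in Appendix~\ref{app}.

\textbf{Related Work:} The closest work is \citet{chen2025}, from which we take the model and the objective. We know of no later extension of their theorem. In private survey sampling, \citet{bun2020} study which designs amplify privacy, and \citet{lin2024} give confidence intervals under stratification.

Exact noise calibration is due to \citet{ballewang2018} for the Gaussian mechanism and to \citet{vinterbo2022} for one-dimensional symmetric log-concave noise. \citet{zhang2026} study the scale and shape of generalized Gaussian noise. \citet{raisa2024} and \citet{kalinin2024} show that, for small $\delta$, the calibrated Gaussian standard deviation divided by the sampling rate decreases with the rate. That is a monotonicity statement, whereas the allocation problem depends on curvature. The minimum-variance additive mechanism for pure DP was found by \citet{geng2016}. The heavy-tailed distributions that we cover were used for smooth sensitivity by \citet{nissim2007} and \citet{bunsteinke2019}.

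Separable convex integer allocation is a classical problem \citep{frederickson1982,hochbaum1994}, with applications to non-private surveys by \citet{wright2012} and \citet{friedrich2015}. Our algorithm is an instance of these methods.

\section{Background}\label{sec:background}

We scale the responses to lie in $[0,1]$, so that their sensitivity is one.

\begin{definition}[Central and Local Differential Privacy: \citealp{dwork2006,dwork2006b,kasi2011}]
A mechanism $M$ is $(\ep,\delta)$-DP if
\[
\Pr[M(X)\in S]\le e^\ep\Pr[M(X')\in S]+\delta
\]
for all measurable $S$ and all datasets $X,X'$ that differ by the substitution of one record. A mechanism acting on a single response is \emph{locally} $(\ep,\delta)$-DP if this holds for any two responses. The case $\delta=0$ is called pure DP.
\end{definition}

\begin{example}\label{ex:mech}
Given a local budget $(\ep_0,\delta_0)$, we consider the following additive mechanisms.
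\begin{itemize}
\item The \emph{mechanism with density $p$} adds $V/\mu$, where $V$ has a fixed symmetric density $p$ with finite variance $v$. The inverse scale $\mu$ is the largest one that meets the budget.
\item \emph{DLap}, for binary responses, adds an integer $j$ with probability proportional to $K^{-|j|}$. \emph{TuLap} \citep{awan2018} also adds an independent $\mathrm{Uniform}(-\frac12,\frac12)$ variable. As in \citet{chen2025}, its tails are not truncated. In both cases $K>1$ is the largest value that meets the budget.
\item The \emph{truncated Laplace mechanism} \citep{geng2020} uses the density proportional to $e^{-\ep_0|x|}$ on $\ep_0|x|\le\log(1+(e^{\ep_0}-1)/(2\delta_0))$. It meets the budget when $0<\delta_0<1/2$.
\item The optimal \emph{Staircase mechanism} has the least second moment among all data-independent noise distributions that give $(\ep_0,0)$-DP at sensitivity one \citep{geng2016}. It has mean zero and variance
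\begin{equation}\label{eq:stair}
\frac{2^{-2/3}z^{2/3}(1+z)^{2/3}+z}{(1-z)^2},\qquad z=e^{-\ep_0}.
\end{equation}
\end{itemize}
\end{example}

\begin{lemma}[Subsampling: \citealp{balle2018}]\label{lem:sub}
Suppose that $M$ is $(\ep_0,\delta_0)$-DP on unordered datasets of size $n$. Then applying $M$ to a uniformly random $n$-subset of $N$ records is $(\log(1+q(e^{\ep_0}-1)),\,q\delta_0)$-DP, where $q=n/N$.
\end{lemma}

We apply this to the unordered, unlabeled collection of noisy responses from one group. Groups are public, disjoint and sampled independently. A guarantee shared by all groups therefore holds for the whole survey, and for any estimator computed from it.

\section{Problem Setup}\label{sec:setup}

There are $k$ groups. Group $i$ has size $N_i$, response variance $\sigma_i^2>0$, weight $\alpha_i>0$, and an integer minimum sample size $m_i$ with $1\le m_i\le N_i$. The default is $m_i=1$. For an integer total sample size $\eta$, the continuous designs form the set
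\[
\mathcal C=\Big\{x\in\R^k:\ m_i\le x_i\le N_i,\ \sum_i x_i=\eta\Big\},
\]
which we assume is nonempty. Let $q_0=\min_i m_i/N_i$. The target guarantee is $(\ep,\delta)$, with $\ep>0$ and $0\le\delta<q_0$. We call a choice of all these parameters a \emph{survey}, and write
\[
c=e^\ep-1,\qquad d=\frac\delta c,\qquad \Lambda=\frac{\delta}{q_0}+\frac{\delta}{e^\ep-1}.
\]

By Lemma~\ref{lem:sub}, a group sampled at rate $q$ reaches the target if it uses the nominal local budget
\begin{equation}\label{eq:budget}
(\ep_0,\delta_0)=\big(\log(1+y),\ dy\big),\qquad y=c/q.
\end{equation}
For a fixed mechanism and a fixed $d$, let $\gamma^2(y)$ be the noise variance at this budget. The problem is to minimize
\begin{equation}\label{eq:obj}
g(x)=\sum_{i=1}^k g_i(x_i),\qquad g_i(x_i)=\frac{\alpha_i^2}{x_i}\Big[\sigma_i^2+\gamma^2\Big(\frac{cN_i}{x_i}\Big)\Big],
\end{equation}
over the integer points of $\mathcal C$. The weights $\alpha_i=N_i$ correspond to the population mean, and $\alpha_i=1$ to the A-optimal design. The three objectives of \citet{chen2025} are the Laplace, DLap and TuLap cases with $\delta=0$, where our $\ep$ stands for their $\ep/\Delta f$.

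Every value of $y$ that occurs in \eqref{eq:obj} satisfies $y\le c/q_0$, and hence
\begin{equation}\label{eq:range}
d(1+y)\le\Lambda,\qquad dy<1.
\end{equation}

\begin{definition}[Convexity Threshold]
The \emph{threshold} of a mechanism is the supremum of those $t\in[0,1]$ for which $g$ is strongly convex on $\mathcal C$ in every survey with $0<\Lambda\le t$.
\end{definition}

\section{Theoretical Results and Algorithm}\label{sec:theory}

Section~\ref{sec:convex} contains the main theorem. Sections~\ref{sec:mean} and~\ref{sec:alg} give its consequences for the continuous and integer designs.

\subsection{Strong Convexity}\label{sec:convex}

Call a symmetric log-concave density $p$ \emph{regular} if it is continuous on $\R$ and $C^2$ on $\{p>0\}\setminus\{0\}$. Say that $p$ has \emph{convex tails} if $p$ is convex on $(-\infty,x_1]$ for some $x_1$ with $p(x_1)>0$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

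\begin{theorem}[Strong Convexity]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] The mechanism with a regular log-concave density $p$ has a positive threshold if and only if $p$ has convex tails.
\item[(b)] The thresholds of the Gaussian, Laplace and TuLap mechanisms are, respectively,
\[
\kappa_G=\phi(1)-\Phi(-1),\qquad \kappa_L=0.0554\ldots,\qquad \kappa_T=\tfrac12\big(\sqrt{6/5}-1\big),
\]
where $\kappa_L$ is the smallest positive root of
\[
P(t)=9(1-2t^2)^2-8(1+2t)(1+2t^3).
\]
Strong convexity also holds when $\Lambda$ equals these thresholds. The threshold of DLap is zero. For truncated Laplace noise, $g$ is strongly convex whenever $0<\Lambda\le1/2$.
\item[(c)] If $\delta=0$, then $g$ is strongly convex in every survey for each of the following:
\begin{enumerate}
\item[(i)] the optimal Staircase mechanism;
\item[(ii)] every symmetric density $p\in C^1(\R)\cap C^3((0,\infty))$ with finite variance such that $p'<0$ and $(1/p)'''\ge0$ on $(0,\infty)$, and $p'/p\to0$ at infinity;
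\item[(iii)] DLap, TuLap, and every symmetric log-concave density that can achieve pure DP.
\end{enumerate}
\end{enumerate}
In all of these affirmative cases, $q\mapsto\gamma^2(c/q)/q$ is convex on $[q_0,1]$, and the modulus of strong convexity is at least $2\eta^{-3}\min_i\alpha_i^2\sigma_i^2$. For (a), the affirmative case means that $p$ has convex tails and $0<\Lambda\le t_p$, with a constant $t_p>0$ supplied by the proof.
\end{theorem}

\begin{proof}[Proof Sketch]
By a perspective transformation, it suffices to show that $y^2\gamma^2(y)$ is convex. In (a) and (c)(ii), the privacy constraint can be written as
\begin{equation}\label{eq:ratio}
G(x+\mu)\le(1+y)\,G(x)\qquad\text{for all }x\in\R,
\end{equation}
with a function $G$ that does not depend on the sampling rate. For log-concave noise with distribution function $F$, we take $G=F+d$. For heavy-tailed noise, we take $G=1/p$ on $[0,\infty)$.

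The constraint is tight across some interval $[a,a+\mu]$. Moving its two endpoints at suitable speeds gives a smooth lower bound on $y^2/\mu^2$ that is exact at the given $y$. The second derivative of this bound is a square plus an integral of $G'''$ against a nonnegative weight. For log-concave noise $G'''=p''$, and a small $\Lambda$ confines the interval to the tail, except for Laplace noise, which we treat separately. The sharp Gaussian constant needs an additional argument, because the interval can pass the inflection point of $\phi$. The converse statements follow by expanding $\gamma^2$ at $y=0$.
\end{proof}

Part (c)(iii) contains the strong convexity theorem of \citet{chen2025}. When $\delta=0$, our proof also applies on their domain, in which the $x_i$ need only be positive and sum to $\eta$.

\begin{example}\label{ex:shapes}
The logistic density and the densities proportional to $e^{-|x|^r}$, $r\ge1$, are regular with convex tails, so their thresholds are positive. The Epanechnikov density $\frac34(1-x^2)_+$ has threshold zero. Part (c)(ii) covers Student's $t$ with more than two degrees of freedom, and the densities proportional to $1/(1+|x|^r)$, $r>3$. Some hypothesis is needed even under pure DP: for $p\propto(1+|x|)^{-4}$, there are surveys with $\delta=0$ in which $g$ is not convex.
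\end{example}

\begin{remark}
For vector responses with bounded $\ell_2$ sensitivity, the spherical Gaussian mechanism has the same calibration as in one dimension \citep[Theorem~8]{ballewang2018}. Its total noise variance is a constant multiple of $\gamma^2$. The guarantee for $\Lambda\le\kappa_G$ therefore also holds for the summed variance of a survey with many questions.
\end{remark}

\subsection{Structure of the Solution for the Population Mean}\label{sec:mean}

Proportional allocation samples all groups at the same rate. Neyman allocation uses rates proportional to $\sigma_i$. Convexity places the private optimum between the two.

\begin{proposition}[Between Proportional and Neyman Allocation]\label{prop:between}
In any affirmative case of Theorem~\ref{thm:main}, let $\alpha_i=N_i$ and let $x^*$ minimize $g$ on $\mathcal C$. Suppose that $x_i^*>m_i$ for all $i$. Then
\[
1\le\frac{x_i^*/N_i}{x_j^*/N_j}\le\frac{\sigma_i}{\sigma_j}\qquad\text{whenever }\sigma_i\ge\sigma_j.
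\]
\end{proposition}

\begin{proof}[Proof Sketch]
Moving a little of the sample from a group with a higher rate to one with a lower rate cannot increase the noise part of $g$. At the optimum, it therefore cannot decrease the sampling part.
\end{proof}

\subsection{Algorithm to Find the Optimal Integer Design}\label{sec:alg}

Define the increments $\Delta_i(n)=g_i(n)-g_i(n-1)$ for integers $m_i<n\le N_i$, and put $\Delta_i(n)=+\infty$ for $n>N_i$. Theorem~\ref{thm:main} shows that the increments of each group are increasing. The problem thus becomes one of selection from $k$ sorted lists \citep{frederickson1982}. Algorithm~\ref{alg} is a simple version of that approach.

\begin{algorithm}[h]
\caption{Integer-Optimal Design}\label{alg}
\begin{algorithmic}
\State Set $n_i\gets m_i$ for all $i$, and $R\gets\eta-\sum_i m_i$
\For{$\ell=2^{\lceil\log_2(\eta/k)\rceil},\ldots,4,2,1$}
  \While{$R>k(\ell-1)$}
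    \State Choose $i$ to minimize $\Delta_i(n_i+\ell)$, taking the smallest index in a tie
    \State Set $n_i\gets n_i+\ell$ and $R\gets R-\ell$
  \EndWhile
\EndFor
\State \Return $(n_1,\ldots,n_k)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Integer-Optimal Design]\label{thm:alg}
In any affirmative case of Theorem~\ref{thm:main}, Algorithm~\ref{alg} minimizes $g$ over the integer points of $\mathcal C$. It needs at most $2k(\lceil\log_2(\eta/k)\rceil+1)$ evaluations of increments. For $\delta=0$ and Staircase noise, the result is optimal jointly over all integer designs and all mean-zero, data-independent additive noise distributions that meet \eqref{eq:budget}.
\end{theorem}

\begin{proof}[Proof Sketch]
The chosen increment has rank at most $k(\ell-1)+1\le R$ among those not yet used. Hence the entire block of $\ell$ increments belongs to the optimal selection.
\end{proof}

\section{Numerical Illustration}\label{sec:numerical}

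The numbers below are direct evaluations of our formulas in the settings simulated by \citet{chen2025}.

Take $N=(7000,8000,9000,10000)$, $m_i=1$ and $\eta=200$. For $\ep\ge0.01$ we have $\Lambda\le10100\,\delta$. The Gaussian objective is therefore strongly convex for every $0<\delta\le8\times10^{-6}$, whatever the weights and variances.

At $\ep=1$ and the proportional rate $q=1/170$, we have $y\approx292.1$. The noise variance per respondent is then about $0.090$ for TuLap, $0.062$ for Laplace and $0.018$ for the Staircase mechanism.

For $k=26$ and $\eta=10^5$, Algorithm~\ref{alg} evaluates at most $676$ increments. The first stage of the earlier algorithm alone examines up to $2^{25}$ designs.

\section{Discussion}\label{sec:discussion}

For regular log-concave noise and small $\Lambda$, convexity of the design problem is decided by convexity of the tails of the density. This settles the Gaussian case under $(\ep,\delta)$-DP with the best possible threshold. Under pure DP, the mechanism and the allocation can be optimized together.

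These results have limits. The thresholds are worst-case values over all surveys. Our counterexamples use small $\ep$ and small response variances, and a particular survey may remain convex beyond the threshold. Theorem~\ref{thm:alg} assumes that increments are compared exactly. As in \citet{chen2025}, the $\sigma_i$ are known and the nominal budgets come from subsampling alone, so we do not exploit any further amplification by shuffling. We do not treat non-additive mechanisms, general canonical noise distributions, or targets stated in concentrated DP or $f$-DP.

\appendix
\section{Proofs and Technical Details}\label{app}

\subsection{Three Lemmas}

\begin{lemma}[Reduction to One Variable]\label{lem:reduce}
Fix a mechanism and $d\ge0$.
\begin{enumerate}
\item[(i)] If $w(y)=y^2\gamma^2(y)$ is convex on $(0,c/q_0]$, then $\gamma^2(c/q)/q$ is convex for $q\ge q_0$, and $g$ is strongly convex with modulus at least $2\eta^{-3}\min_i\alpha_i^2\sigma_i^2$.
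\item[(ii)] Suppose that $\gamma^2(y)=\zeta_2y^{-2}+\zeta_1y^{-1}+\zeta_0+o(1)$ as $y\downarrow0$, with $\zeta_0<0$. Then there are surveys with $\delta/c=d$, and with $\Lambda$ arbitrarily close to $d$, in which $g$ is not convex on $\mathcal C$. If $d>0$, the threshold is therefore at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\gamma^2(c/q)/q=c^{-2}q\,w(c/q)$ is a perspective of $w$, so it is convex. Thus each $g_i(x_i)-\alpha_i^2\sigma_i^2/x_i$ is convex. The subtracted term has second derivative at least $2\alpha_i^2\sigma_i^2/\eta^3$ for $x_i\le\eta$.

(ii) Take $k=2$, $N_i=3$, $m_i=\alpha_i=1$, $\eta=4$, $\delta=dc$, and $0<\sigma_1^2=\sigma_2^2<-\zeta_0$. As $c\downarrow0$, for $x\in\{1,2,3\}$,
\[
g_i(x)=\frac{\zeta_2x}{9c^2}+\frac{\zeta_1}{3c}+\frac{\sigma_1^2+\zeta_0}{x}+o(1).
\]
Hence $g(1,3)=g(3,1)=g(2,2)+(\sigma_1^2+\zeta_0)/3+o(1)$, which violates convexity for small $c$. Meanwhile $\Lambda=d(1+3c)\to d$.
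\end{proof}

\begin{lemma}[Curvature]\label{lem:curv}
Let $G:\R\to(0,\infty)$ be $C^1$. Suppose that $\lambda=G'/G$ is nonnegative, tends to zero at $\pm\infty$, and is positive precisely on a nonempty interval. For $0<\log(1+y)<\int_\R\lambda$, let $\mu=\mu(y)$ be the largest number satisfying \eqref{eq:ratio}.
\begin{enumerate}
\item[(i)] The function $\mu$ is positive and continuous, and $\mu(0+)=0$. There is an interval $[a,b]$ of length $\mu$ with $G(b)=(1+y)G(a)$. Every such \emph{contact interval} has $\lambda(a)=\lambda(b)>0$.
\item[(ii)] Suppose that $G$ is $C^3$ near a contact interval. Put
\[
\theta=\frac{y}{1+y},\qquad h(u)=\frac{G'(a+\mu u)}{G'(b)},\qquad \bar h=\int_0^1h\dd u,\qquad \rho=\frac{1-\bar h}{\theta},
\]
\[
A=\int_0^1(1-u)h''\dd u,\qquad B=\int_0^1uh''\dd u,\qquad C=\int_0^1u(1-u)h''\dd u.
\]
Then $C=\theta(2\rho-1)$, and the following two expressions agree:
\begin{align}
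E&=C(1-2\bar h)+(1-\theta)\rho^2A+(1-\rho)^2B\label{eq:E1}\\
&=C^2+(1-\theta)\int_0^1(u-\rho)^2h''(u)\dd u+\theta(1-\rho)^2B.\label{eq:E2}
\end{align}
\item[(iii)] If every $y\in(0,y_1]$ has a contact interval as in (ii) with $E\ge0$, then $y^2/\mu(y)^2$ is convex on $(0,y_1]$. The inequality $E\ge0$ holds whenever $G'''\ge0$ on $[a,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $J(\mu)=\max_x\int_x^{x+\mu}\lambda$. The maximum is attained because $\lambda$ vanishes at infinity. The function $J$ is nondecreasing and Lipschitz, is zero only at $\mu=0$, and tends to $\int\lambda$.

Suppose that $0<J(\mu)<\int\lambda$, and let $[a,b]$ attain the maximum. The first-order condition gives $\lambda(a)=\lambda(b)$. If this value were zero, the interval $\{\lambda>0\}$ would lie inside $[a,b]$, contradicting $J(\mu)<\int\lambda$. So $\lambda(b)>0$. It follows that $J$ is strictly increasing as long as it is below $\int\lambda$, and $\mu(y)=J^{-1}(\log(1+y))$.

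(ii) By (i), $G'(b)=(1+y)G'(a)$. Thus $h(0)=1-\theta$ and $h(1)=1$. Integration by parts gives
\begin{equation}\label{eq:parts}
h'(0)=\theta-A,\qquad h'(1)=\theta+B,\qquad C=2-\theta-2\bar h=\theta(2\rho-1).
\end{equation}
To pass from \eqref{eq:E1} to \eqref{eq:E2}, use $1-2\bar h=C-(1-\theta)$ and
\[
\rho^2(1-u)+(1-\rho)^2u-u(1-u)=(u-\rho)^2.
\]

(iii) Fix $y\in(0,y_1)$ and its contact interval. Write $\lambda_0=\lambda(a)=\lambda(b)$, so that
\[
\bar h=\frac{G(b)-G(a)}{\mu G'(b)}=\frac{\theta}{\lambda_0\mu}>0.
\]
Choose $\xi=(1-\theta)\rho/\bar h$. Since $\bar h=1-\theta\rho$, we have $1-\xi=(1-\rho)/\bar h$.

For $z$ near $y$, put $t=\log\frac{1+z}{1+y}$. By the inverse function theorem, we can define $a_t$ near $a$ and $b_t$ near $b$ by
\[
\log G(a_t)=\log G(a)-\xi t,\qquad \log G(b_t)=\log G(b)+(1-\xi)t.
\]
Then $G(b_t)=(1+z)G(a_t)$ and $G'(b_t)>0$. Hence $\mu(z)\le\tilde\mu(z):=b_t-a_t$, with equality at $z=y$.

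At $t=0$, the first two derivatives of $b_t-a_t$ in $t$ are $1/\lambda_0$ and $Q/\lambda_0$, where
\[
Q=\frac{\xi^2\lambda'(a)-(1-\xi)^2\lambda'(b)}{\lambda_0^2}
=\xi^2\Big(\frac{\bar h\,h'(0)}{\theta(1-\theta)}-1\Big)-(1-\xi)^2\Big(\frac{\bar h\,h'(1)}{\theta}-1\Big).
\]
The second equality uses $\lambda'/\lambda^2=G''/(\lambda G')-1$. In terms of $z$, this gives
\[
\frac{y\tilde\mu'(y)}{\mu}=\bar h,\qquad \frac{y^2\tilde\mu''(y)}{\mu}=\theta\bar h(Q-1).
\]
Let $\tilde w(z)=z^2/\tilde\mu(z)^2$. Substituting our choice of $\xi$, and then \eqref{eq:parts}, we get
\begin{align*}
\tfrac12\mu^2\tilde w''(y)
&=1-4\bar h+3\bar h^2+\theta\bar h(1-Q)\\
&=\theta\rho(3\theta\rho-2)+2\theta(1-\theta)\rho-(1-\theta)\rho^2h'(0)+(1-\rho)^2h'(1)\\
&=\theta(2\rho-1)(2\theta\rho-1)+(1-\theta)\rho^2A+(1-\rho)^2B=E.
\end{align*}

Thus the continuous function $w_0(z)=z^2/\mu(z)^2$ is touched from below, at every interior point, by a $C^2$ function whose second derivative there is nonnegative. Suppose that $w_0$ were not convex. Then, for some affine function $L$ and some small $\tau>0$, the function $w_0(z)-L(z)+\tau z^2$ would have an interior local maximum at some $y$. The function $\tilde w(z)-L(z)+\tau z^2$ would have a local maximum there too. This gives $\tilde w''(y)\le-2\tau$, a contradiction.

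The last claim of (iii) follows from \eqref{eq:E2}.
\end{proof}

We now apply this to log-concave noise. Let $p$ be a symmetric log-concave density with distribution function $F$. Its location family has a monotone likelihood ratio, so the extremal events in the definition of DP are half-lines. Hence adding $V/\mu$ meets the budget \eqref{eq:budget} if and only if
\[
F(x+\mu)\le(1+y)F(x)+dy\qquad\text{for all }x.
\]
This is the criterion of \citet[Lemma~1]{vinterbo2022} in another form. After the shift by $\delta_0/(e^{\ep_0}-1)=d$, which is familiar from group privacy, it becomes \eqref{eq:ratio} with
\[
G=F+d,\qquad \gamma^2(y)=v/\mu(y)^2.
\]

Suppose now that $p$ is regular and $d>0$. Then Lemma~\ref{lem:curv} applies for $dy<1$, since $\int\lambda=\log(1+1/d)$. Write $\{p>0\}=(x_L,-x_L)$, allowing $x_L=-\infty$, and let $s=p'/p$. The function $s$ is nonincreasing and $p\to0$ at $x_L$. So
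\[
U=\{x\in(x_L,0):s(x)>0\}
\]
is a nonempty open interval with left endpoint $x_L$. On $U$, define
\[
D=\frac ps-F,\qquad \chi=\frac D{p^2},\qquad
\langle\chi\rangle_{x,x'}=\frac{\int_x^{x'}\chi\,p'}{p(x')-p(x)}\quad(x<x').
\]
We have $D(x_L+)=0$, and direct differentiation gives
\begin{equation}\label{eq:derivs}
D'=-\frac{ps'}{s^2}\ge0,\qquad \Big(\frac Fp\Big)'=\chi p'\ge0,\qquad
\lambda'=\lambda(s-\lambda)=\frac{\lambda s}{G}(d-D).
\end{equation}
On the part of $\{p>0\}$ to the right of $U$, the function $\lambda=p/G$ is strictly decreasing, because $p$ is nonincreasing there.

\begin{lemma}[Location of the Contact Interval]\label{lem:loc}
Let $p$ be regular log-concave, and let $d>0$ and $0<y<1/d$.
\begin{enumerate}
\item[(i)] If $x<x'$ lie in $U$ and $\lambda(x)=\lambda(x')$, then $d\,G(x')/G(x)=p(x')^2\langle\chi\rangle_{x,x'}$.
\item[(ii)] For $x_0\in U$, let $T(x_0)=p(x_0)^2\inf_{x_L<x<x_0}\langle\chi\rangle_{x,x_0}$. If $d(1+y)\le T(x_0)$, then every contact interval lies in $(x_L,x_0]$.
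\item[(iii)] If $D(x_0)>0$, then $T(x_0)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $F/p+d/p$ has equal values at $x$ and $x'$. By \eqref{eq:derivs}, $\int_x^{x'}\chi p'=d/p(x)-d/p(x')$. Thus $\langle\chi\rangle_{x,x'}=d/(p(x)p(x'))$. Finally, $p(x')/p(x)=G(x')/G(x)$.

(ii) Letting $x\uparrow x_0$ shows that $T(x_0)\le D(x_0)$, so $d<D(x_0)$. By \eqref{eq:derivs}, $\lambda'(x_0)<0$, and $\lambda$ is strictly decreasing on $[x_0,-x_L)$. A contact interval $[a,b]$ lies in $\{p>0\}$, because $\lambda(a)=\lambda(b)>0$.

Suppose that $b>x_0$. Then $a<x_0$ and $\lambda(a)<\lambda(x_0)$. Since $\lambda'(x_0)<0$, the intermediate value theorem gives $x\in(a,x_0)$ with $\lambda(x)=\lambda(x_0)$. By (i),
\[
d(1+y)=d\,\frac{G(b)}{G(a)}>d\,\frac{G(x_0)}{G(x)}\ge T(x_0),
\]
a contradiction.

(iii) Choose $x_1\in(x_L,x_0)$ with $\chi\ge\chi(x_0)/2$ on $[x_1,x_0]$. Since $\chi\ge0$, every average $\langle\chi\rangle_{x,x_0}$ is at least $\frac12\chi(x_0)(1-p(x_1)/p(x_0))>0$.
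\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\paragraph{Sufficiency.} Suppose that $p$ has convex tails. Laplace densities are treated independently in Appendix~\ref{app:b}, so assume that $p$ is not one of them. Let
\[
x_2=\sup\{x\le0:\ p''\ge0\text{ on }(x_L,x)\}>x_L.
\]
On $(x_L,x_2)$, the derivative $p'$ is positive and nondecreasing. There are two cases.
\begin{itemize}
\item If $x_2<0$, take $x_0=x_2$. Then $p''(x_0)=0$, so $s'(x_0)=-s(x_0)^2<0$.
\item If $x_2=0$, then $s$ is not constant on $(x_L,0)$. Otherwise continuity of $p$ would force $x_L=-\infty$, and $p$ would be a Laplace density. Take any $x_0\in(x_L,0)$ with $s'(x_0)<0$.
\end{itemize}
In both cases $x_0\in U$, $p''\ge0$ on $(x_L,x_0]$, and $D(x_0)>0$ by \eqref{eq:derivs}.

Put $t_p=\min\{T(x_0),1\}>0$. If $0<\Lambda\le t_p$, then by \eqref{eq:range} and Lemma~\ref{lem:loc}, the contact intervals for all $y\le c/q_0$ lie in $(x_L,x_0]$. There $G'''=p''\ge0$. Lemmas~\ref{lem:curv}(iii) and~\ref{lem:reduce}(i) complete the argument.

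\paragraph{Necessity.} We prove the following stronger statement:
\begin{equation}\label{eq:upper}
\text{if $z\in U$ and $p''(z)<0$, then the threshold is at most $D(z)$.}
\end{equation}
Here $s'(z)=p''(z)/p(z)-s(z)^2<0$, so $D'(z)>0$ and $d:=D(z)>0$. By \eqref{eq:derivs}, within $\{p>0\}$ the function $\lambda$ increases strictly up to $z$ and decreases strictly after it. Hence every contact interval contains $z$. Also $\lambda(z)=s(z)$, $\lambda'(z)=0$, and $\lambda''(z)=s(z)s'(z)<0$.

Write $s,s'$ for the values at $z$. Uniformly over intervals $I\ni z$ of length $\mu$, Taylor's theorem gives
\[
\int_I\lambda=s\mu+\frac{ss'}2\int_I(x-z)^2\dd x+o(\mu^3).
\]
The least value of the last integral is $\mu^3/12$. Maximizing over $I$, we obtain
\[
\log(1+y)=s\mu\Big(1+\frac{s'\mu^2}{24}+o(\mu^2)\Big).
\]
Since $\log^{-2}(1+y)=y^{-2}+y^{-1}+\frac1{12}+o(1)$, it follows that
\[
\frac1{\mu(y)^2}=\frac{s^2}{\log^2(1+y)}+\frac{s'}{12}+o(1)
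=\frac{s^2}{y^2}+\frac{s^2}y+\frac{p''(z)}{12\,p(z)}+o(1).
\]
Lemma~\ref{lem:reduce}(ii) now gives \eqref{eq:upper}.

If $p$ does not have convex tails, then there are points $z\in U$ tending to $x_L$ with $p''(z)<0$. Along them $D(z)\to0$, so the threshold is zero. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:b}

\paragraph{Gaussian.} Here $U=(-\infty,0)$, and on $U$ we have
\[
D(x)=\frac{\phi(x)}{|x|}-\Phi(x),\qquad D'(x)=\frac{\phi(x)}{x^2},\qquad \phi''(x)=(x^2-1)\phi(x).
\]
Since $D(-1)=\kappa_G$, letting $z\downarrow-1$ in \eqref{eq:upper} shows that the threshold is at most $\kappa_G$.

For the other direction, assume that $d>0$ and $d(1+y)\le\kappa_G$, and let $[a,b]$ be a contact interval. By \eqref{eq:range} and Lemmas~\ref{lem:reduce}(i) and~\ref{lem:curv}(iii), it suffices to show that $E\ge0$. We use the values
\begin{gather*}
\phi(1)=0.24197\ldots,\qquad \kappa_G=0.08331\ldots,\qquad \phi(0.85)=0.27798\ldots,\qquad \Phi(-0.85)=0.19766\ldots,\\
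\max_x|x|^3\phi(x)=3^{3/2}\phi(\sqrt3)=0.46254\ldots,\qquad \phi''(-2.5)=0.09202\ldots.
\end{gather*}

\emph{Step 1: the right endpoint.} On $U$,
\[
(D-1.08\,\phi^2)'=\phi\,x^{-2}\big(1-2.16\,|x|^3\phi\big)>0,
\]
and $D-1.08\,\phi^2$ vanishes at $-\infty$. So $\chi\ge1.08$, and
\[
T(-0.85)\ge1.08\,\phi(0.85)^2>0.0834>\kappa_G.
\]
Lemma~\ref{lem:loc}(ii) gives $b\le-0.85$. If $b\le-1$, then $\phi''\ge0$ on $[a,b]$ and we are done. From now on, let $b=-1+\beta$ with $0<\beta\le0.15$. We note that
\begin{equation}\label{eq:half}
\frac{\phi(1+3\beta)}{\phi(1-\beta)}=e^{-4\beta-4\beta^2}\ge e^{-0.69}>\frac12.
\end{equation}

\emph{Step 2: $a\le-1-3\beta$.} Let $r(x)=\phi(x)/\phi(1)$. We claim that $D\ge\kappa_Gr^2\min(r,1)$ on $U$. On $[-1,0)$ we have $|x|^3r\le1$. Since $2\kappa_G<\phi(1)$, this gives
\[
(D-\kappa_Gr^2)'=\frac{\phi}{x^2}\Big(1-\frac{2\kappa_G}{\phi(1)}|x|^3r\Big)>0,
\]
and the difference vanishes at $-1$. On $(-\infty,-1]$,
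\[
(D-\kappa_Gr^3)'=\frac{\phi}{x^2}\Big(1-\frac{3\kappa_G}{\phi(1)}|x|^3r^2\Big).
\]
On this half-line, $|x|^3r^2$ is unimodal, tends to $0$ at $-\infty$, and equals $1$ at $-1$. Since $3\kappa_G>\phi(1)$, the derivative is first positive and then negative. The difference vanishes at both $-\infty$ and $-1$, so it is nonnegative. This proves the claim.

Lemma~\ref{lem:loc}(i) now yields
\[
\kappa_G\ge d(1+y)\ge\kappa_G\,r(b)^2\,\frac1{r(b)-r(a)}\int_{r(a)}^{r(b)}\min(t,1)\dd t.
\]
As $r(b)>1$, this forces $r(a)<1$. The average on the right is then at least $(1+r(a))/2\ge\sqrt{r(a)}$. Hence $r(a)r(b)^4\le1$, which says that
\[
a^2\ge1+4(1-b^2)=1+8\beta-4\beta^2\ge(1+3\beta)^2.
\]
The last inequality uses $\beta\le2/13$. So $a\le-1-3\beta$ and $\mu\ge4\beta$.

\emph{Step 3: $A,B,C\ge0$.} The number $B$ is a positive multiple of $\int_a^b\frac{x-a}\mu\phi''(x)\dd x$. For $0\le t\le\beta$,
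\begin{equation}\label{eq:neg}
|\phi''(-1+t)|\le2t\,\phi(1-\beta).
\end{equation}
So $[-1,b]$ contributes at least $-\beta^2\phi(1-\beta)$ to the integral. At $x=-1-t$ with $0\le t\le3\beta$, we have
\[
\frac{x-a}\mu=1-\frac{t+\beta}{\mu}\ge\frac{3\beta-t}{4\beta},\qquad \phi''(x)\ge2t\,\phi(1+3\beta).
\]
These points contribute at least $\frac94\beta^2\phi(1+3\beta)$, and the rest of the integrand is nonnegative. By \eqref{eq:half}, $B\ge0$.

The function $uh''(u)$ changes sign once in $(0,1)$, from positive to negative, at some $u_0$. For nonnegative decreasing $f$ we therefore have $\int_0^1f(u)\,uh''(u)\dd u\ge f(u_0)B\ge0$. Taking $f(u)=(1-u)/u$ and $f(u)=1-u$ gives $A\ge0$ and $C\ge0$.

\emph{Step 4: the case $\mu\ge3/2$.} The ratio $\Phi/\phi$ is nondecreasing on $U$ by \eqref{eq:derivs}, so
\[
\bar h\le\frac{\Phi(b)}{\mu\,\phi(b)}\le\frac23\cdot\frac{\Phi(-0.85)}{\phi(0.85)}<\frac12.
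\]
Every term of \eqref{eq:E1} is then nonnegative.

\emph{Step 5: the case $\mu<3/2$.} By \eqref{eq:E2} and Step 3, it is enough to show that $\int_0^1(u-\rho)^2h''\dd u\ge0$. The integrand can be negative only at values of $u$ that correspond to the points $b-t$ with $0\le t\le\beta$. Pair each such point with $a+t$, and put $u=t/\mu\le1/4$. Since $C\ge0$, we have $\rho\ge1/2$, and so
\[
(u-\rho)^2-(1-u-\rho)^2=(2\rho-1)(1-2u)\ge0.
\]
Thus the weight at $a+t$ is at least the weight at $b-t$. By \eqref{eq:neg}, it remains to check that $\phi''(a+t)\ge2\beta\phi(1-\beta)$.

The point $a+t$ lies in $[-2.5,-1-2\beta]$, where $\phi''$ is unimodal. So we need only check the two endpoints. Using \eqref{eq:half} for the second,
\[
\phi''(-2.5)>0.3\,\phi(0.85)\ge2\beta\phi(1-\beta),\qquad
\phi''(-1-2\beta)\ge4\beta\phi(1+3\beta)\ge2\beta\phi(1-\beta).
\]
This completes the Gaussian case.

\paragraph{Laplace.} Laplace noise of scale $1/\mu$ gives $(\ep_0,\delta_0)$-DP at sensitivity one if and only if $\mu\le\ep_0-2\log(1-\delta_0)$ (\citealp{balle2018}; \citealp[Theorem~3]{vinterbo2022}). Thus $\gamma^2=2/\mu^2$, where
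\[
\mu=\mu_1+\mu_2,\qquad \mu_1=\log(1+y),\qquad \mu_2=-2\log(1-dy).
\]
For $i=1,2$, let $\nu_i=\mu_i-y\mu_i'$ and $\omega_i=2\nu_i+y^2\mu_i''$. Put $\nu=\nu_1+\nu_2$ and $\omega=\omega_1+\omega_2$. Differentiation gives
\[
(y^2/\mu^2)''=2\mu^{-4}(3\nu^2-\mu\omega).
\]

With $\theta=y/(1+y)$, we have
\[
\mu_1=\sum_{j\ge1}\frac{\theta^j}j,\qquad \nu_1=\sum_{j\ge2}\frac{\theta^j}j,\qquad \omega_1=2\sum_{j\ge3}\frac{\theta^j}j.
\]
We first show that $\mu_1\omega_1\le\frac83\nu_1^2$. In the series
\[
4\nu_1^2-\tfrac32\mu_1\omega_1=\mu_1^2-5\theta\mu_1+4\theta^2+\tfrac32\theta^2\mu_1,
\]
the coefficients of $\theta^n$ vanish for $n\le4$. For $n\ge5$, the harmonic number $H_{n-1}$ is at least $25/12$, so $n$ times the coefficient is
\[
2H_{n-1}-\frac72-\frac5{n-1}+\frac3{n-2}\ge\frac23-\frac2{n-1}>0.
\]

Now put $t=d(1+y)$, so that $dy=t\theta$. If $0\le t\le1/3$, termwise comparison gives
\begin{gather*}
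\mu_2=2\sum_{j\ge1}\frac{(t\theta)^j}j\le2t\mu_1,\qquad
-\nu_2=2\sum_{j\ge2}(j-1)\frac{(t\theta)^j}j\le2t^2\nu_1,\\
\omega_2=2\sum_{j\ge3}(j-1)(j-2)\frac{(t\theta)^j}j\le2t^3\omega_1.
\end{gather*}
Consequently $3\nu^2-\mu\omega\ge\frac13\nu_1^2P(t)$. The polynomial $P$ is strictly decreasing on $[0,1/3]$, and $P(0.0554)>0>P(0.0555)$. So \eqref{eq:range} and Lemma~\ref{lem:reduce}(i) give strong convexity for $0\le\Lambda\le\kappa_L$.

Conversely,
\[
\mu=(1+2d)y-\tfrac12(1-2d^2)y^2+\tfrac13(1+2d^3)y^3+O(y^4).
\]
The constant term in the expansion of $2/\mu^2$ is therefore $P(d)/(6(1+2d)^4)$. This is negative for $\kappa_L<d\le1/3$, and Lemma~\ref{lem:reduce}(ii) applies.

\paragraph{DLap and TuLap.} With parameter $K$, both mechanisms are locally $(\log K,0)$-DP. The probabilities $\pi,\pi'$ of an event under two responses thus satisfy $\pi\le K\pi'$ and $1-\pi'\le K(1-\pi)$. For $K\ge1+y$, these inequalities imply
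\[
\pi-(1+y)\pi'\le\frac{K-1-y}{K+1}.
\]
Equality holds for the event $(1/2,\infty)$ and the responses $1$ and $0$. Setting the right side equal to $dy$ gives $K=(1+y+dy)/(1-dy)$.

The DLap variance is $2K/(K-1)^2$, and TuLap adds $1/12$. Hence
\[
\gamma^2(y)=\frac{2(y^{-2}+y^{-1})}{(1+2d)^2}+\zeta_0,\qquad
\zeta_0=\frac1{2(1+2d)^2}-\begin{cases}1/2&\text{for DLap},\\ 5/12&\text{for TuLap}.\end{cases}
\]
So $y^2\gamma^2(y)$ is a polynomial with second derivative $2\zeta_0$. For DLap, $\zeta_0\ge0$ exactly when $d=0$. For TuLap, $\zeta_0\ge0$ exactly when $d\le\kappa_T$. Since $d\le\Lambda$, the two parts of Lemma~\ref{lem:reduce} give the stated thresholds, as well as strong convexity at $\delta=0$.

\paragraph{Truncated Laplace.} If $0<\Lambda\le1/2$, then $0<\delta_0<1/2$. The noise multiplied by $\ep_0$ is a standard Laplace variable truncated at $\pm\log(1+1/(2d))$, and this distribution does not depend on $y$. So $\gamma^2(y)$ is a constant multiple of $\log^{-2}(1+y)$. The Laplace calculation with $d=0$ applies. \qed

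\subsection{Proof of Theorem~\ref{thm:main}(c) and of the Claims in Example~\ref{ex:shapes}}

(i) Put $z=1/(1+y)$ in \eqref{eq:stair}, and let $u=(1+y)(2+y)$. Then
\[
y^2\gamma^2(y)=1+y+2^{-2/3}u^{2/3}.
\]
Since $u''=2$ and $(u')^2=4u+1$, we have $(u^{2/3})''=\frac29u^{-4/3}(2u-1)>0$. Lemma~\ref{lem:reduce}(i) applies.

(ii) Pure DP means that $p(x)\le(1+y)p(x')$ whenever $|x-x'|\le\mu$. Because $p$ is symmetric and decreasing on $(0,\infty)$, this is \eqref{eq:ratio} with $G(x)=1/p(\max\{x,0\})$. This function is $C^1$, since $p'(0)=0$. It satisfies the hypotheses of Lemma~\ref{lem:curv}, with $\{\lambda>0\}=(0,\infty)$ and $\int\lambda=\infty$. Every contact interval lies in $(0,\infty)$, where $G'''\ge0$. Lemmas~\ref{lem:curv}(iii) and~\ref{lem:reduce}(i) apply.

(iii) DLap and TuLap were treated above. If a symmetric log-concave density achieves pure DP, then $F>0$ everywhere. Also $\log F$ is concave, so
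\[
\sup_x\,[\log F(x+\mu)-\log F(x)]=\mu\lim_{x\to-\infty}\frac{p(x)}{F(x)},
\]
and the limit is finite and positive. Thus $\mu(y)$ is a constant multiple of $\log(1+y)$, and the Laplace calculation with $d=0$ applies. \qed

\medskip
For Student's $t$, after rescaling, $1/p$ is proportional to $(1+x^2)^m$ with $m>3/2$. Its third derivative is
\[
4m(m-1)\,x\,(1+x^2)^{m-3}\big(3+(2m-1)x^2\big),
\]
which is positive for $x>0$. The third derivative of $1+x^r$ is also positive for $r>3$. For $p\propto(1+|x|)^{-4}$ and $\delta=0$, we have $\mu=(1+y)^{1/4}-1$. Then $\mu^{-2}=16y^{-2}+12y^{-1}-\frac14+o(1)$, and Lemma~\ref{lem:reduce}(ii) gives a nonconvex objective.

\subsection{Proofs of Proposition~\ref{prop:between} and Theorem~\ref{thm:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:between}]
Write $q_i=x_i^*/N_i$ and $\psi(q)=\gamma^2(c/q)/q$. At rate $q$, group $i$ contributes $N_i[\sigma_i^2/q+\psi(q)]$ to $g$. Suppose that $q_i>q_j$. Since $x_i^*>m_i$ and $x_j^*<N_j$, a small transfer from group $i$ to group $j$ is feasible. Optimality gives, in terms of one-sided derivatives,
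\[
\frac{\sigma_i^2}{q_i^2}-\frac{\sigma_j^2}{q_j^2}\ge\psi_-'(q_i)-\psi_+'(q_j)\ge0,
\]
where the second inequality is the convexity of $\psi$. So $q_i>q_j$ implies $1<q_i/q_j\le\sigma_i/\sigma_j$. Applying this implication to both orderings of a pair proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Each $g_i$ is strictly convex on $[m_i,N_i]$, so its finite increments are strictly increasing. Order all finite increments by value, breaking ties by group index. Let $S$ consist of the first $\eta-\sum_i m_i$ of them. For any feasible integer design $n$, the difference $g(n)-\sum_ig_i(m_i)$ is a sum of $|S|$ distinct increments. Since $S$ takes an initial segment from each group, it defines an optimal design.

We show by induction that the algorithm uses only increments in $S$. If this is true so far, then the unused members of $S$ are the first $R$ unused increments. When $R>k(\ell-1)$, some group has at least $\ell$ unused finite increments, so the selected value $\Delta_i(n_i+\ell)$ is finite. Each other group has at most $\ell-1$ unused increments that precede it. Its rank among the unused increments is therefore at most $\ell+(k-1)(\ell-1)\le R$. So all $\ell$ newly used increments belong to $S$. The phase $\ell=1$ ends with $R=0$, and the output is the design defined by $S$.

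Every phase starts with $R\le k(2\ell-1)$, so it has at most $k$ iterations. A phase evaluates $k$ increments at its start and one new increment after each iteration. There are $\lceil\log_2(\eta/k)\rceil+1$ phases, which gives the stated count.

Finally, let $\delta=0$. At any fixed design, replacing the noise in each group by optimal Staircase noise does not increase any term of \eqref{eq:obj}, by the optimality result quoted in Example~\ref{ex:mech}. Minimizing over designs then gives the joint optimum.
\end{proof}

\end{document}
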